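# The Kesten-Stigum bound of biased measures on regular hypergraphs: optimal biases and Ramanujan processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local bias on the solutions of a constraint satisfaction problem changes the Kesten-Stigum parameter $\kappa$ of its replica symmetric description, which is stable when $\kappa<1$. We ask what biases of unrestricted range can achieve, for finite alphabets and symmetric constraints on $k$-uniform hypergraphs of constant degree $d\ge\max(k,3)$. We prove that an invariant process on the hypertree is a limit of finite-range biased measures with $\kappa\le1+o(1)$, vanishing weights being allowed, if and only if it obeys the Ramanujan eigenvalue bound. This holds in turn if and only if it is a limit of configurations on finite, nearly Ramanujan hypergraphs. As a consequence the lowest energy compatible with $\kappa<1$, when hidden auxiliary variables are allowed, is a computable number. For the bicoloring of 3-uniform hypergraphs we find that $\kappa<1$ can be achieved up to degree 5 by the uniform measure, up to 12 with symmetric interactions at distance 1, and up to 13 with interactions at distance 2. No bias does better.

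## I. Introduction

A Constraint Satisfaction Problem (CSP) asks for values of $N$ discrete variables that obey a list of local constraints. Our main example is hypergraph bicoloring, where Ising spins sit on the vertices of a $k$-uniform hypergraph and no hyperedge may be monochromatic. We work in the regular ensemble, in which each vertex lies in $d=l+1$ hyperedges.

As $d$ grows, the uniform measure over the solutions of a random instance undergoes a clustering transition [1]. Budzynski, Ricci-Tersenghi and Semerjian [2] delayed this transition with a bias factorized over the hyperedges. Budzynski and Semerjian [3] delayed it further with interactions at distance 1. In both works the Kesten-Stigum (KS) threshold [4], where the replica symmetric (RS) solution becomes linearly unstable, serves as an upper bound on the clustering threshold.

The KS threshold also has a meaning of its own, which survives in the unsatisfiable phase. Each biased measure defines a planted ensemble, and it is widely conjectured that the planted configuration cannot be detected efficiently while the RS solution is stable [5, 7]. This suggests a question which, to our knowledge, has not been asked: *how far can the KS threshold be moved by a bias of arbitrary finite range, and what range is needed?*

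Several particular constructions are known. Reweighting the constraints can cancel all pair correlations for some CSPs [6], in which case the threshold is infinite. For graph coloring this is impossible, but Bandeira, Banks, Kunisky, Moore and Wein [7] gained a factor close to four by planting equitable colorings, under a divisibility condition on the degree. Kunisky and Yu [8] generalized this to noisy random lifts of a finite Ramanujan graph; polynomial tests for these lifts are analyzed in [9]. For the maximum cut of cubic graphs they plant a fraction $0.944$ of cut edges, whereas Hoffman's eigenvalue bound only certifies $0.971$. Nagda, Raghavan and Thakurta [10] narrowed such gaps from both sides in degrees 3 and 4, without closing them. For regular NAE-3SAT, the signed version of bicoloring with $k=3$, Deshpande, Montanari, O'Donnell, Schramm and Sen [11] proved that the basic semidefinite relaxation refutes random instances exactly when $d>13.5$.

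We obtain two main results. The first one holds for any finite alphabet and symmetric constraint, with $d\ge\max(k,3)$. The limits of finite-range biased measures with KS parameter at most $1+o(1)$ are exactly the processes on the infinite hypertree whose local observables obey the Ramanujan eigenvalue bound (Theorem 1; the biases may have vanishing weights). These processes correspond to the Ramanujan graphings of [12]. Every invariant process on a tree is known to be approximable by finite graphs [13], and we show that the eigenvalue bound can be preserved in the approximation. It follows that stable plantings and local spectral bounds converge to the same optimal energy, which is therefore computable (Theorem 2). In particular the gaps above close in the limit, provided nearly Ramanujan graphs are admitted.

The second result is an explicit solution for bicoloring (Theorem 3). Only $k=3$ is non-trivial. There the factorized bias of [2] has no effect, and the bias of [3] raises the largest stable degree from 5 to 12. An interaction at distance 2 reaches 13, which is optimal and matches the threshold of [11].

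The main idea in the first result is to truncate a process at a *random* distance, drawn independently on each edge. This is a probabilistic use of the quasicentral approximate units of operator algebras [14]. The passage to finite hypergraphs uses a trace method for bounded lifts of a large graph, in the spirit of [15].

Section II contains the definitions and the statements. Section III turns a process into a biased measure, and Section IV turns a biased measure into a finite hypergraph. The two general theorems are deduced in Section V, and bicoloring is treated in Section VI. Open questions are collected in Section VII, and two computations are placed in the Appendices.

## II. Definitions and main results

Throughout, $k\ge2$, $d=l+1\ge\max(k,3)$ and $\Delta=l(k-1)$. Spins take values in a finite alphabet. A hypergraph $G$ is always $k$-uniform and $d$-regular, with repeated hyperedges allowed. We identify it with its factor graph, whose *nodes* are the vertices $i$ and the hyperedges $a$, and whose *edges* are the pairs $e=(i,a)$ with $i\in\partial a$.

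### A. Biased measures and their Kesten-Stigum parameter

As in [3], we write a biased measure with auxiliary variables $v_e$ on the edges. They take finitely many values, and each value carries a spin. The measure is

$$\rho(\underline v)\propto\prod_i\widetilde\psi(\{v_e\}_{e\ni i})\prod_a\widetilde\omega(\{v_e\}_{e\ni a}),\tag{1}$$

where $\widetilde\psi,\widetilde\omega\ge0$ are symmetric functions and $\widetilde\psi$ vanishes unless its arguments all carry the same spin.

A translation invariant solution $(\eta,\widehat\eta)$ of the Belief Propagation equations gives two symmetric laws,
$$\nu(v_1,\dots,v_d)\propto\widetilde\psi(v_1,\dots,v_d)\prod_j\widehat\eta(v_j),\qquad \widehat\nu(v_1,\dots,v_k)\propto\widetilde\omega(v_1,\dots,v_k)\prod_j\eta(v_j),$$
with a common one-variable marginal $\mu$. We discard the values with $\mu(v)=0$. Conversely, every such pair of laws is obtained from $\widetilde\psi=\nu/\prod_j\mu(v_j)$ and $\widetilde\omega=\widehat\nu$, with $\eta$ constant and $\widehat\eta=\mu$. We call the pair $(\nu,\widehat\nu)$ a *model*.

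Let $\mathbb T$ be the infinite factor tree. The *broadcast* of a model draws the variable of one edge from $\mu$, then proceeds outwards with the conditional laws of $\nu$ and $\widehat\nu$. The law of the resulting spins is the *spin process* of the model.

Let $M_{v,v'}$ be the probability under $\nu$ that $v_2=v'$ given $v_1=v$, and define $\widehat M$ from $\widehat\nu$ in the same way. Both are self-adjoint contractions of $L^2(\mu)$. If $\theta$ is the spectral radius of $M\widehat M$ on centered functions, the KS parameter of [3] is

$$\kappa=\Delta\,\theta^2 .\tag{2}$$

The model is *stable* if $\kappa<1$. Stability does not imply the absence of clustering, and we make no claim about the clustering threshold.

Let $B_R(e)$ be the set of nodes of $\mathbb T$ within distance $R$ of an endpoint of $e$. Let $\tau_R(e)$ be the isomorphism class of the spin configuration on $B_R(e)$, rooted at $e$. A model has *finite range* if, for some $R$, the variable $v_e$ of the broadcast is almost surely a function of $\tau_R(e)$. Otherwise we say that it has hidden variables. Any bias that is a product of isomorphism invariant local weights can be written in the form (1) with $v_e=\tau_R(e)$. Unlike [3], we allow weights to vanish unless stated otherwise.

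### B. Ramanujan hypergraphs and Ramanujan processes

The adjacency matrix $\mathcal A$ of $G$ counts the hyperedges shared by two distinct vertices. Let $W(G)$ be the norm of $\mathcal A-(k-2)$ on vectors of zero sum. The hypergraph is *Ramanujan* if $W(G)\le2\sqrt\Delta$.

We use one external result on random hypergraphs, proved in [16, 17] for $k=2$ and in [18] for general $k$.

**Fact.** *There is $c_0>0$ such that a uniformly random hypergraph $F$ on $N$ vertices has the following properties with probability tending to one:*

1. *$W(F)\le2\sqrt\Delta+o(1)$;*
2. *every ball of radius $\lfloor c_0\ln N\rfloor$ in its factor graph contains at most one cycle;*
3. *for each fixed radius, all but $o(N)$ of the balls are trees.*

A *process* $X$ is a law for the spins on the vertices of $\mathbb T$ that is invariant under all automorphisms of $\mathbb T$ preserving the two kinds of nodes. Limits of processes are limits of their finite-dimensional marginals.

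An *observable* $f$ is a real function of the isomorphism class of the configuration in a ball of finite radius around a vertex. We write $f_i$ for its value at $i$. Let $W(X)$ be the smallest $W\ge0$ such that

$$\Big|\sum_{j\sim i}\mathrm{Cov}(f_i,f_j)-(k-2)\,\mathrm{Var}(f_i)\Big|\le W\,\mathrm{Var}(f_i)\tag{3}$$

for all observables, where the sum runs over the $d(k-1)$ neighbors of $i$. We call $X$ *Ramanujan* if $W(X)\le2\sqrt\Delta$. Each inequality (3) passes to limits, so the Ramanujan processes form a compact set. It is non-empty, as it contains the constant processes.

A configuration $\underline\sigma$ on a finite $G$ defines a process $X(G,\underline\sigma)$, by pulling the spins back through a uniformly random covering map $\mathbb T\to G$. An observable then becomes a function on the vertices of $G$. Hence

$$W(X(G,\underline\sigma))\le W(G).\tag{4}$$

### C. Main results

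**Theorem 1.** *Let $k\ge2$ and $d\ge\max(k,3)$. For a process $X$ the following are equivalent.*

- *(a) $X$ is Ramanujan.*
- *(b) $X$ is a limit of spin processes of stable models, possibly with hidden variables.*
- *(c) $X$ is a limit of processes $X(G_n,\underline\sigma_n)$ with $G_n$ finite and $\limsup W(G_n)\le2\sqrt\Delta$.*
- *(d) $X$ is a limit of spin processes of finite-range models with $\limsup\kappa\le1$.*

*In (c) and (d) one can also require that no hyperedge carries a spin pattern of probability zero under $X$.*

Now let $h$ be a symmetric real function of $k$ spins. The energy of a process is $\mathbb E[h(\underline\sigma_{\partial a})]$, and the energy of a model is that of its spin process. The ground state energy $E_0(G)$ is the minimum over $\underline\sigma$ of the average of $h$ on the hyperedges. We define

$$E_{\rm KS}=\inf\{\text{energies of stable models}\},\qquad E_*=\min\{\text{energies of Ramanujan processes}\},$$

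$$E_{\rm fin}=\lim_{\delta\downarrow0}\ \inf\{E_0(G):W(G)\le2\sqrt\Delta+\delta\}.$$

**Theorem 2.** *Under the same assumptions, $E_{\rm KS}=E_*=E_{\rm fin}$. There is an algorithm which, given $k$, $d$, a rational-valued $h$ and a rational $\varepsilon>0$, computes this number to within $\varepsilon$.*

The inequality $E_{\rm KS}\le E_{\rm fin}$ is essentially the noisy lift construction of [8], and $E_*\le E_{\rm fin}$ follows from compactness. The new content lies in the reverse inequalities.

When $h$ is the indicator of a violated constraint, there are thus two possibilities. If $E_*=0$, then for every $\varepsilon>0$ some finite-range bias supported on solutions has $\kappa\le1+\varepsilon$. If $E_*>0$, no model supported on solutions has $\kappa\le1$, and computing $W(G)$ refutes a random instance with high probability.

For bicoloring, a hyperedge *forces* a vertex if that vertex is the only one of its color in it. Let $p_i$ be the number of hyperedges forcing $i$. The bias of [3] gives a solution the weight

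$$\prod_i\psi(p_i),\qquad\psi>0.\tag{5}$$

It is described by the variables $v_e=(\sigma_i,w_e)$, where $w_e$ is the indicator that $a$ forces $i$. We evaluate $\kappa$ on its spin-flip symmetric RS solution, as in [3]. The factorized bias of [2] is the case $\psi(p)=(1-\epsilon)^p$.

**Theorem 3.** *Consider bicoloring with $k=3$ and $d\ge3$.*

- *(a) The factorized bias is stable if and only if $d\le5$.*
- *(b) A stable bias of the form (5) exists if and only if $d\le12$.*
- *(c) For $d=13$ there is a stable bias with interactions at distance 2 that gives a positive weight to every solution.*
- *(d) For $d\ge14$ one has $E_*>0$, and every model supported on solutions has $\kappa>1$.*

| uniform or factorized | bias (5) | distance 2 | any model |
|:-:|:-:|:-:|:-:|
| 5 | 12 | 13 | 13 |

*Table I. The largest degree $d=l+1$ at which a measure on the bicolorings of a 3-uniform hypergraph can be stable.*

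## III. From a Ramanujan process to a biased measure

### A. The non-backtracking operator

Given two orthogonal projections $\Pi,\widehat\Pi$ of a Hilbert space $\mathcal H$, we set

$$A=d\,\Pi-1,\qquad\widehat A=k\,\widehat\Pi-1,\qquad B=A\widehat A .$$

We have $\|A\|\le l$ and $\|\widehat A\|\le k-1$. Let $\Lambda$ be the spectral radius of $B$. Let $W$ be the norm of $\mathcal A-(k-2)$ on the range of $\Pi$, where $\mathcal A=d\,\Pi\widehat A\Pi$. The following is a form of the classical Ihara-Bass relation.

**Lemma 1.** *For $\lambda_0\ge\sqrt\Delta$, one has $\Lambda\le\lambda_0$ if and only if $W\le\lambda_0+\Delta/\lambda_0$.*

*Proof.* Let $|\lambda|>\sqrt\Delta$. Since $d\ge k$ we have $|\lambda|>k-1$, so $\lambda+\widehat A$ is invertible. Evaluating on the two eigenvalues $-1$ and $k-1$ of $\widehat A$ gives
$$Y:=\widehat A(\lambda+\widehat A)^{-1}=\frac{\lambda\widehat A-(k-1)}{(\lambda-1)(\lambda+k-1)} .$$
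Now $\lambda-B=(1-d\,\Pi Y)(\lambda+\widehat A)$. The first factor is block triangular. It is invertible if and only if
$$1-d\,\Pi Y\Pi=\frac{\lambda^2+(k-2)\lambda+\Delta-\lambda\mathcal A}{(\lambda-1)(\lambda+k-1)}$$
is invertible on the range of $\Pi$. Thus $\lambda$ is in the spectrum of $B$ if and only if $\lambda+\Delta/\lambda$ is in that of the self-adjoint operator $\mathcal A-(k-2)$. For $|\lambda|>\sqrt\Delta$ this number is real only if $\lambda$ is real, and its modulus then increases with $|\lambda|$ from $2\sqrt\Delta$ to infinity. ∎

We apply the lemma in two settings.

For a finite $G$, the space $\mathcal H$ consists of the functions of zero sum on the edges. The projections $\Pi$ and $\widehat\Pi$ average over the edges sharing a vertex and a hyperedge, respectively. Then $W=W(G)$, and we write $\Lambda(G)$ for $\Lambda$.

For a process $X$ we fix an edge $e_0=(i_0,a_0)$. The space $\mathcal H$ is the closure in $L^2(X)$ of the centered functions of $\tau_R(e_0)$, for all $R$. For $f\in\mathcal H$ we denote by $f_e$ the same function evaluated around $e$, so that $\|f_e\|=\|f\|$. We put
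$$\Pi f=\frac1d\sum_{e\ni i_0}f_e,\qquad\widehat\Pi f=\frac1k\sum_{e\ni a_0}f_e .$$
These operators are idempotent. They are self-adjoint because any two edges sharing a node are exchanged by an automorphism. The range of $\Pi$ is the closure of the centered observables at $i_0$, and on these $\langle f,\mathcal Af\rangle=\sum_{j\sim i_0}\mathrm{Cov}(f_{i_0},f_j)$. Hence $W=W(X)$, and a Ramanujan process has $\Lambda\le\sqrt\Delta$.

### B. Truncation at a random distance

The obvious way to turn $X$ into a model is to take $v_e=\tau_R(e)$ for a fixed $R$. This replaces $A$ and $\widehat A$ by their compressions to a subspace. Since $B$ is not normal, its spectral radius can increase in the process. For instance, truncating the stable measures of Theorem 3(b) at $R=0$ gives back the uniform measure, which is unstable for $d\ge6$. A random radius avoids this loss.

**Proposition 1.** *Let $X$ be Ramanujan, $r\ge1$ and $\varepsilon>0$. There is a model with $\kappa\le1+\varepsilon$ whose spin process coincides with $X$ on $B_r(e_0)$.*

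*Proof.* **The model.** Fix an integer $L$. Draw the spins from $X$, and draw independent radii $R_e$ uniformly in $\{r,\dots,r+L-1\}$. Put
$$v_e=\big(R_e,\ \tau_{R_e}(e)\big).$$
Let $\nu$ and $\widehat\nu$ be the laws of these variables around a vertex and around a hyperedge. They are symmetric and have the same marginal, so they form a model.

**Its spin process.** For an endpoint $x$ of $e$, let $t_s(e,x)$ be the class of the configuration on the subtree of depth $s$ that hangs from $x$, away from $e$. The class $\tau_s(e)$ is the pair of these classes for the two endpoints. For $s\le r$ it can be read from $v_e$.

The class $t_0(e,x)$ is the spin of $x$ if $x$ is a vertex, and is trivial otherwise. For $s\ge1$, the class $t_s(e,x)$ consists of $t_0(e,x)$ and of the multiset of the $t_{s-1}(e',x')$ over the edges $e'=\{x,x'\}\ne e$. For $s\le r$ these relations involve only the variables around $x$, and they hold on the supports of $\nu$ and $\widehat\nu$. They therefore hold at every node of the broadcast.

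By induction on $s\le r$, the class $t_s(e,x)$ read from $v_e$ is the true class of the broadcast spins. So $\tau_r(e_0)$ has the same law as under $X$. Both processes are invariant, hence they coincide on $B_r(e_0)$.

**An almost commuting smoothing operator.** Let $P_{e,R}$ be the conditional expectation in $L^2(X)$ given the spins of $B_R(e)$, and define
$$S_e=\frac1L\sum_{R=r}^{r+L-1}P_{e,R}.$$
If $e$ and $e'$ share a node then $B_R(e')\subset B_{R+1}(e)$, so $P_{e',R}\le P_{e,R+1}$ as self-adjoint operators. Summing over $R$,
$$S_{e'}-S_e\le\frac1L\,(P_{e,r+L}-P_{e,r})\le\frac1L .$$
Exchanging $e$ and $e'$ gives $\|S_{e'}-S_e\|\le1/L$.

By the invariance of $X$, the contraction $S=S_{e_0}$ maps $\mathcal H$ to itself and satisfies $(Sf)_e=S_ef_e$. Therefore $ASf-SAf=\sum(S_e-S_{e_0})f_e$, where the sum runs over the $l$ edges $e\ne e_0$ at $i_0$. The same identity holds at $a_0$, and we obtain

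$$\|AS-SA\|\le\frac lL,\qquad\|\widehat AS-S\widehat A\|\le\frac{k-1}L .\tag{6}$$

**The KS parameter.** For a centered $g\in L^2(\mu)$, put $Jg=\frac1L\sum_Rg(R,\tau_R(e_0))\in\mathcal H$. The adjoint is $(J^*f)(R,\cdot)=P_{e_0,R}f$, so that $JJ^*=S$.

The radii of distinct edges $e,e'$ are independent. Hence $\mathbb E[g(v_e)g'(v_{e'})]=\mathbb E[(Jg)_e(Jg')_{e'}]$, which means that on centered functions
$$lM=J^*AJ,\qquad(k-1)\widehat M=J^*\widehat AJ .$$
The non-zero eigenvalues of $\Delta M\widehat M=J^*AS\widehat AJ$ are thus eigenvalues of $AS\widehat AS$.

In $(AS\widehat AS)^n$ we move all the factors $S$ to the right. This takes at most $2n^2$ commutations, and by (6) each one costs at most $\Delta^n/L$ in norm. As $\|S\|\le1$, we get
$$(\Delta\theta)^n\le\|B^n\|+\frac{2n^2\Delta^n}L .$$
Lemma 1 gives $\lim_n\|B^n\|^{1/n}\le\sqrt\Delta$. Choosing first $n$ and then $L$ large enough yields $\kappa=(\Delta\theta)^2/\Delta\le1+\varepsilon$. ∎

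## IV. From a biased measure to a finite hypergraph

**Proposition 2.** *Take any model, $r\ge1$ and $\varepsilon>0$. There are a finite hypergraph $G$ and a configuration $\underline\sigma$ such that:*

- *$\Lambda(G)^2\le\Delta\,(\max(\kappa,1)+\varepsilon)$;*
- *on $B_r(e_0)$, the process $X(G,\underline\sigma)$ is within total variation distance $\varepsilon$ of the spin process of the model;*
- *every hyperedge carries a spin pattern that has positive probability in the model.*

### A. A random lift

The models with given supports form a relatively open subset of an affine space defined by rational equations. On this set $\kappa$ and the finite-dimensional marginals are continuous. We may thus assume that $m\nu$ and $m\widehat\nu$ are integer-valued for some integer $m$. We fix a list of $m$ vertex patterns with empirical law $\nu$, and a list of $m$ hyperedge patterns with empirical law $\widehat\nu$.

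Let $F$ be a hypergraph with $N\to\infty$ vertices and the three properties of the Fact. Number the edges at each of its nodes. Replace each node by $m$ copies, and label the half-edges of these copies with the $m$ patterns of the appropriate list.

Above an edge $e=(i,a)$ of $F$, each label $v$ appears $m\mu(v)$ times on either side. Join the two sides by a uniformly random label-preserving bijection, independently for each $e$. We call $U_e$ the permutation matrix of this bijection, with rows indexed by the copies of $i$.

This defines $G$ and $\underline\sigma$, and the third claim holds by construction.

For the second claim, take an edge of $F$ whose neighborhood of radius $r+1$ is a tree, and explore $G$ from a uniformly chosen lift of that edge. Each step uses a fresh bijection and reaches a uniform copy among those with the right label. The labels found are therefore distributed exactly as in the broadcast. The statistics above one edge depend on a bounded number of the independent $U_e$, so their average over $F$ has variance $O(1/N)$. The second claim thus holds with probability tending to one.

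### B. The spectrum of the lift

The functions on the edges of $G$ split into those that are constant above each edge of $F$ and those that sum to zero above each edge of $F$. Both spaces are invariant under $B$. The first one contributes $\Lambda(F)\le\sqrt\Delta+o(1)$ to $\Lambda(G)$, by Lemma 1. Let $\Lambda'$ be the spectral radius of $B$ on the second one.

Index the edges above $(i,a)$ by the copies of $i$. The $m\times m$ block of $B^n$ between the edges $e$ and $e'$ of $F$ is then a sum of terms
$$U_\gamma=U_{e_1}U_{e_2}^{T}\cdots U_{e_{2n-1}}U_{e_{2n}}^{T}.$$
The sum is over the non-backtracking walks $\gamma=(e_1,\dots,e_{2n})$ that start at the vertex of $e$, with $e_1\ne e$ and $e_{2n}=e'$.

Let $Q$ be the projection of $\mathbb R^m$ on the vectors of zero sum. It commutes with all the $U_e$. Bounding the spectral radius of $B^n$ by its Hilbert-Schmidt norm gives

$$\mathbb E[\Lambda'^{\,2n}]\le d\sum_{\gamma,\gamma'}\big|\mathbb E\,\mathrm{Tr}(QU_\gamma U_{\gamma'}^T)\big|,\tag{7}$$

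where $\gamma,\gamma'$ are non-backtracking walks of $2n$ steps with a common initial vertex and a common final vertex.

Call an edge *single* if the pair $(\gamma,\gamma')$ uses it exactly once. We take $n=\lceil c_1\ln N\rceil$ with $c_1$ a constant. The next lemma is proved in Appendix A, and its implicit constants depend only on $d,k,c_0,c_1$.

**Lemma 2.** *The single edges of a pair split into $O(1)$ runs of consecutive steps of $\gamma$ or $\gamma'$. The number of pairs with $s$ single edges is at most $N\,n^{O(1)}\Delta^{n+s/4}$.*

By independence, each $U_e$ with $e$ single can be replaced by its mean in (7). For an endpoint $x$ of $e$, let $I_{x,e}$ evaluate a function of $L^2(\mu)$ on the labels that the copies of $x$ show above $e$. It is an isometry into $\mathbb R^m$ equipped with the uniform measure. The construction gives
$$\mathbb E\,U_e=I_{i,e}I_{a,e}^*,\qquad I_{i,e}^*I_{i,e'}=M,\qquad I_{a,e}^*I_{a,e'}=\widehat M\qquad(e\ne e').$$

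A run of $t$ single edges thus produces an alternating product of $t-1$ factors $M$ and $\widehat M$, placed between two contractions. Fix $\vartheta>\theta$. On the range of $Q$ this product has norm at most $C\vartheta^{t/2}$, where $C$ depends only on the model and on $\vartheta$. All the other factors have norm one.

A pair with $s$ single edges therefore contributes $O(\vartheta^{s/2})$ to (7). Since $s\le4n$,
$$\mathbb E[\Lambda'^{\,2n}]\le N\,n^{O(1)}\Delta^n\sum_{s\le4n}(\Delta\vartheta^2)^{s/4}\le N\,n^{O(1)}\big(\Delta\max(\Delta\vartheta^2,1)\big)^n .$$
By Markov's inequality, with probability tending to one,
$$\Lambda'^{\,2}\le N^{2/n}\,\Delta\max(\Delta\vartheta^2,1)\le e^{2/c_1}\,\Delta\max(\Delta\vartheta^2,1).$$
Taking $\vartheta$ close to $\theta$ and $c_1$ large proves Proposition 2. ∎

## V. The optimal bias

### A. Proof of Theorem 1

**(a) implies (b).** Take the model of Proposition 1, with $\varepsilon<1$. Modify $\widehat\nu$ by resampling each of its $k$ variables from $\mu$, independently with probability $\varepsilon$. The marginal is unchanged, and $\widehat M$ is multiplied by $(1-\varepsilon)^2$ on centered functions. The new parameter is at most $(1-\varepsilon)^4(1+\varepsilon)<1$.

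On a finite subtree with $j$ hyperedges, the law of the broadcast changes by at most $jk\varepsilon$ in total variation. It remains to let $r\to\infty$ and $\varepsilon\to0$.

**Each of (a), (b) and (d) implies (c).** In case (a) we use the models of Proposition 1, without resampling. In the other two cases we use the given models. We apply Proposition 2 to them with $r\to\infty$ and $\varepsilon\to0$, and Lemma 1 converts the bound on $\Lambda(G_n)$ into the bound on $W(G_n)$. In case (a) neither proposition creates a new spin pattern on a hyperedge.

**(c) implies (a).** Use (4) and pass to the limit in (3).

**(c) implies (d).** Given $(G,\underline\sigma)$, let $v_e$ be the isomorphism class of the whole universal cover with its spins, rooted at $e$. This variable takes finitely many values. Two distinct values already differ at a finite radius, so $v_e$ is a function of $\tau_R(e)$ for some $R$.

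Let $\nu$ and $\widehat\nu$ be the laws of these variables, listed in random order, around a uniform vertex and a uniform hyperedge of $G$. The value of $v_e$ determines the multiset of the other variables at each endpoint of $e$. This has two consequences.

First, the broadcast started from $v$ reproduces the rooted tree $v$. So the model has finite range, and its spin process is $X(G,\underline\sigma)$.

Second, the functions $e\mapsto g(v_e)$ with $g$ centered form a subspace on which $A$ and $\widehat A$ act as $lM$ and $(k-1)\widehat M$. Hence $\Delta\theta\le\Lambda(G)$.

By Lemma 1, the models built from $(G_n,\underline\sigma_n)$ satisfy $\limsup\kappa\le1$. They use the same hyperedge patterns as $(G_n,\underline\sigma_n)$, which gives the last assertion of the theorem. ∎

### B. Proof of Theorem 2

Applying (b) and (c) to a Ramanujan process of energy $E_*$ gives $E_{\rm KS}\le E_*$ and $E_{\rm fin}\le E_*$.

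The spin process of a stable model satisfies (b) with a constant sequence. It is therefore Ramanujan, and $E_{\rm KS}\ge E_*$. Next, take hypergraphs $G_n$ with $\limsup W(G_n)\le2\sqrt\Delta$ and $E_0(G_n)\to E_{\rm fin}$. The processes of their ground states have a subsequential limit, which satisfies (c). Hence $E_{\rm fin}\ge E_*$.

To approximate this number from above, enumerate the models with rational probabilities and keep the stable ones. Stability is decidable, since $\kappa$ is an explicit algebraic number. By the density remark of Section IV A, the infimum of their energies is $E_{\rm KS}$.

To approximate it from below, take $R\ge2$ and consider the laws of the spins in the ball of radius $R$ around $i_0$ in $\mathbb T$. We impose two conditions on them:

- the marginals on two subsets of the ball agree whenever an automorphism of $\mathbb T$ maps one subset to the other;
- inequality (3) holds at $i_0$ with $W=2\sqrt\Delta$, for all observables of radius at most $R-2$.

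These laws form a compact semialgebraic set, so their minimal energy $E^{(R)}$ can be computed by quantifier elimination [19]. The sequence $E^{(R)}$ is non-decreasing and bounded by $E_*$. A subsequential limit of minimizers is a Ramanujan process, hence $E^{(R)}\to E_*$.

The algorithm runs both procedures until their outputs differ by less than $\varepsilon$. ∎

By the Fact, the single number $W(G)$ certifies $E_0(G)\ge E_*-\varepsilon$ on a random instance, for every $\varepsilon>0$. Suppose that slightly noisy stable plantings are undetectable in polynomial time, as conjectured in special cases in [7, 8]. Then no efficient algorithm certifies a bound larger than $E_*$. This last statement is conditional, and we do not use it.

## VI. The bicoloring problem

### A. The factorized bias

For $\psi(p)=(1-\epsilon)^p$, the variables $w_e$ around a vertex are independent. The matrix $M$ is then the projection on the functions of the spin, and $\theta$ is the modulus of the correlation of two spins in a hyperedge. Giving the weight $1-\epsilon$ to the $2k$ forcing patterns, one recovers the expression of [2],
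$$\theta=\frac{|1+(k-4)\epsilon|}{2^{k-1}-1-k\epsilon}.$$
It vanishes at $\epsilon=-1/(k-4)$ when $k\ge5$. When $k=4$ it tends to zero as $\epsilon\to-\infty$. For $k\ge4$ a stable bias thus exists at every degree.

From now on $k=3$, so that $\Delta=2l$. In a solution every hyperedge forces exactly one vertex, and the factorized bias is the uniform measure. It has $\theta=1/3$ and $\kappa=2l/9$, which proves Theorem 3(a).

### B. Interactions at distance 1

Consider the symmetric RS solution for the bias (5). The law $\widehat\nu$ is uniform on the six allowed patterns. Under $\nu$ the spin is uniform, and the $p$ forcing edges are placed uniformly among the $d$ edges. The number $p$ has a law $\pi$ of full support, and the equality of the two marginals imposes the mean $d/3$. Conversely, every such $\pi$ is obtained with $\psi(p)=\pi(p)/\binom dp$.

Let $-c$ be the correlation coefficient of two variables $w_e$ at the same vertex, so that
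$$\mathrm{Var}(p)=\frac{2d}9\,(1-lc).$$

An orthonormal basis of the centered functions is $(\phi,\sigma,\sigma\phi)$, with $\phi=(3w-1)/\sqrt2$. The function $\phi$ is an eigenvector of $M\widehat M$ with eigenvalue $c/2$. On the span of $(\sigma,\sigma\phi)$ one finds
$$M=\begin{pmatrix}1&0\\0&-c\end{pmatrix},\qquad\widehat M=\begin{pmatrix}-1/3&-\sqrt2/3\\-\sqrt2/3&5/6\end{pmatrix}.$$
The two remaining eigenvalues are therefore the roots of

$$x^2+\Big(\frac13+\frac{5c}6\Big)x+\frac c2 .\tag{8}$$

For $c=2/25$ this polynomial is $(x+1/5)^2$, and $\kappa=2l/25$. If $d\le12$ then $2/25<1/d$, so the required variance lies strictly between $2/9$ and $2d/9$. The binomial law of mean $d/3$ has variance $2d/9$. The law of the same mean supported on $\{\lfloor d/3\rfloor,\lceil d/3\rceil\}$ has variance at most $2/9$. A mixture of the two has the required variance and full support, and it gives $\kappa\le22/25$.

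For $d=13$ the integrality of $p$ forbids this choice. Since $\mathbb E[(p-4)(p-5)]\ge0$ we have $\mathrm{Var}(p)\ge2/9$, that is $c\le1/13$. The value of (8) at $x=-3/13$ is $\frac4{13}(c-\frac1{13})\le0$. Hence $\theta\ge3/13$ and $\kappa\ge216/169>1$. Together with Section VI D, this proves Theorem 3(b).

### C. Interactions at distance 2

At $d=13$ the fluctuations of $p$ cannot be removed, but they can be correlated between neighbors. Put $u_i=\mathbb I[p_i\ge5]$ and $v_e=(\sigma_i,w_e,u_i)$. We define $\nu$ as above from a law $\pi$ of mean $13/3$, and call $\pi_w$ the law of $u$ on an edge, given $w$.

Under $\widehat\nu$ the spin pattern is uniform among the six allowed ones. The forced vertex receives a value $u$ drawn from $\pi_1$. Independently, the two other vertices receive either a common value drawn from $\pi_0$, or two independent values drawn from $\pi_0$, each option having probability $1/2$.

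The two laws have the same marginal. The weight $\prod_i\nu\prod_a\widehat\nu/\prod_e\mu$ of a solution is proportional to

$$\prod_i\frac{\pi(p_i)}{\binom{13}{p_i}}\ \prod_a\Big(1+\frac{\mathbb I[u_{j(a)}=u_{j'(a)}]}{\pi_0(u_{j(a)})}\Big),\tag{9}$$

where $j(a)$ and $j'(a)$ are the two vertices of $a$ with equal spins. The factor of $a$ depends only on the spins within hypergraph distance 2 of its forced vertex. If $\pi$ has full support, (9) is positive on every solution.

Appendix B shows that $\kappa<1$ for $\pi=\frac23\delta_4+\frac13\delta_5$. At this point all eight values of $v$ have positive probability, so $\kappa$ is continuous in $\pi$ there. Mixing in a small amount of the binomial law of the same mean proves Theorem 3(c).

### D. Arbitrary biases

Let $X$ be a Ramanujan process in which a hyperedge is monochromatic with probability $E$. Two neighbors satisfy $\mathrm{Cov}(\sigma_i,\sigma_j)\le\mathbb E[\sigma_i\sigma_j]=(4E-1)/3$. Inequality (3) with $f_i=\sigma_i$ gives
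$$2d\,\frac{4E-1}3\ \ge\ (1-2\sqrt{2l})\,\mathrm{Var}(\sigma_i)\ \ge\ 1-2\sqrt{2l},$$
and hence
$$E_*\ge\frac14-\frac{3\,(2\sqrt{2l}-1)}{8d}.$$
This is the eigenvalue bound of [11]. It is positive exactly when $(2d-3)(2d-27)>0$, that is for $d\ge14$.

By Proposition 2 and Theorem 1, the spin process of a model with $\kappa\le1$ is Ramanujan. For $d\ge14$ such a model therefore cannot be supported on solutions. This completes the proof of Theorem 3. ∎

Combined with Proposition 2, this also shows that bicolorable 3-uniform hypergraphs with $W(G)\le2\sqrt\Delta+\delta$ exist for every $\delta>0$ if and only if $d\le13$.

## VII. Conclusions

On regular hypergraphs of degree $d\ge\max(k,3)$, the eigenvalue bound applied to all local observables is the only obstruction to approximating a process by stable biased measures. For bicoloring with $k=3$, the spin alone already gives the exact threshold, and interactions at distance 2 reach it.

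Some questions remain open.

- The finite-range biases of Theorem 1(d) have vanishing weights and only achieve $\kappa\le1+o(1)$. The stable models of Theorem 1(b) use hidden variables and may violate a small fraction of the constraints. We do not know when positive finite-range weights achieve $\kappa<1$, as they do in Theorem 3.
- Our hypergraphs are nearly Ramanujan. We do not know whether exactly Ramanujan ones approach the same energy.
- The algorithm of Theorem 2 is not practical. It would be interesting to identify $E_*$ for the maximum cut of cubic graphs.
- In the Erdős-Rényi ensemble the degrees fluctuate, and condition (3) would have to be replaced by another one.

## Appendix A: Counting pairs of walks

We prove Lemma 2. Let $g=\lfloor c_0\ln N\rfloor$, so that $n=O(g)$. Let $K$ be the subgraph of $F$ traced by $\gamma$ and $\gamma'$. It is connected and has at most $4n$ edges.

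*The cycle rank of $K$ is bounded.* Choose a maximal set of centers in $K$ at mutual $K$-distance larger than $g/4$. Their balls of radius $\lfloor g/8\rfloor$ in $K$ are disjoint. If there are several centers, each ball has at least $g/8$ nodes by connectedness. So there are $O(1)$ centers.

A breadth-first search from the centers covers $K$ by $O(1)$ disjoint trees of depth at most $g/4$. One such tree, or two trees joined by an edge, fits in a ball of radius $g$ of $F$, which contains at most one cycle. Hence at most one further edge of $K$ lies within a tree, and at most two join any two trees. The cycle rank of $K$ is therefore $O(1)$.

*The runs.* Since the walks do not backtrack, only their initial and final vertices can have degree one in $K$. With the bound on the cycle rank, this implies that $K$ has $O(1)$ nodes of degree at least three. Mark these nodes, together with the initial and final vertices.

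Then $K$ splits into $O(1)$ segments, which join marked nodes through unmarked nodes of degree two. A walk that enters a segment crosses all of it. The single edges are thus the edges of the segments crossed exactly once, which proves the first claim.

*The count.* If there are $s$ single edges, then $K$ has at most $s+(4n-s)/2=2n+s/2$ edges. Order its segments so that each one starts at the initial vertex or at an end of an earlier segment. A segment of length $t$ with a given origin can be chosen in $O(\Delta^{t/2})$ ways. There are $N$ choices for the initial vertex and $n^{O(1)}$ choices for the origins and the lengths. This leaves at most $N\,n^{O(1)}\Delta^{n+s/4}$ possibilities for $K$.

Given $K$, cut each walk into $O(1)$ pieces of length at most $g$. The cut points can be chosen in $n^{O(1)}$ ways. Each piece lies in a ball with at most one cycle. In such a ball, a non-backtracking walk is determined by its ends, its length and the direction in which it follows the cycle, if it does. So at most $n^{O(1)}$ pairs trace a given $K$. ∎

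## Appendix B: The eigenvalues at degree 13

For $\pi=\frac23\delta_4+\frac13\delta_5$ we have $p=4+u$, $\pi_0=(\frac9{13},\frac4{13})$ and $\pi_1=(\frac8{13},\frac5{13})$. We must show that the non-trivial eigenvalues of $24\,\widehat MM$ have modulus less than $\sqrt{24}$.

Consider the functions $g_w(u)$, for which we set $s=1$, and the functions $\sigma g_w(u)$, for which we set $s=-1$. Let $\bar g_w$ be the mean of $g_w$ under $\pi_w$. The definition of the model gives
$$(12Mg)_1(u)=(p-1)\,g_1(u)+(13-p)\,g_0(u),\qquad(12Mg)_0(u)=p\,g_1(u)+(12-p)\,g_0(u),$$
$$(2\widehat Mg)_1(u)=2s\,\bar g_0,\qquad(2\widehat Mg)_0(u)=s\,\bar g_1+\tfrac12\big(\bar g_0+g_0(u)\big).$$

An eigenvector with a non-zero eigenvalue lies in the range of $\widehat M$, where $g_1$ is constant. We can thus write $g_1=y$, $g_0(0)=x+4z$ and $g_0(1)=x-9z$. In the coordinates $(y,x,z)$ the operator $24\,\widehat MM$ becomes
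$$\frac1{26}\begin{pmatrix}224&400&144\\200&424&-72\\-1&1&95\end{pmatrix}\quad(s=1),\qquad\frac1{26}\begin{pmatrix}-224&-400&-144\\24&-24&216\\-1&1&95\end{pmatrix}\quad(s=-1).$$

For $s=1$ the eigenvalues are the trivial one, $24$, and the roots of $26\lambda^2-119\lambda+96$. These roots are real and positive, and their sum is $119/26<\sqrt{24}$.

For $s=-1$ the eigenvalues are the roots of
$$P(\lambda)=26\lambda^3+153\lambda^2-344\lambda-2304 .$$
Since $P(15/4)<0<P(4)$, there is a root $\lambda_1\in(15/4,4)$. The two other roots satisfy
$$0<\lambda_2\lambda_3=\frac{1152}{13\lambda_1}<24,\qquad\lambda_2+\lambda_3<0 .$$
If they are not real, both have modulus less than $\sqrt{24}$. If they are real, both are negative. In that case
$$P(-\sqrt{24})=1368-280\sqrt{24}<0$$
shows that they lie on the same side of $-\sqrt{24}$. The bound on their product then places both in $(-\sqrt{24},0)$. Hence $\kappa<1$.
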